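# On optimality conditions for set optimization without differentiability assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroiwa's first order conditions for set optimization rely on a directional derivative which, even for a Lipschitz map, may fail to exist at every point. We study maps $F$ on subsets of $\mathbb R^n$ whose values need not be convex or compact. At almost every point where $F$ is calm, we describe its first order behavior exactly by a compact convex set $\partial F(x)$ generated by ordinary gradients. At these points $0\in\partial F(x)$ is necessary for local weak minimality, and $0\in\operatorname{int}\partial F(x)$ is equivalent to sharp local minimality. For all linear perturbations outside countably many Lipschitz hypersurfaces, the necessary condition is also sufficient at almost every point of calmness. For semialgebraic problems no perturbation is needed: off a set of dimension less than $n$, a point of calmness is a local minimal solution if and only if $0\in\operatorname{ri}\partial F(x)$.

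*Key words and phrases.* Set optimization, optimality condition, calm map, sharp minimal solution, semialgebraic map.

## 1. Introduction

Let $E\ne\{\theta\}$ be a real locally convex space, ordered by a closed convex pointed cone $K$ with an interior point $e$. We call $A\subset E$ *proper* if $A\neq\emptyset$ and $\operatorname{cl}(A+K)\ne E$. For proper sets we write

- $A\le^l_K B$ if $B\subset\operatorname{cl}(A+K)$;
- $A<^l_K B$ if $B+V\subset A+K$ for some neighborhood $V$ of $\theta$.

Let $X$ be a subset of a normed space $Z$, and let $F$ be a map on $X$ with proper values. Our problem is

$$\text{(SP)}\qquad\text{Minimize }F(x)\quad\text{subject to }x\in X.$$

To measure how far one value is from dominating another, put

$$\rho(A,B)=\inf\{t\in\mathbb R\mid A\le^l_K B+te\},\qquad \Delta(x,y)=\rho(F(y),F(x)).$$

**Definition 1.1.** A point $x\in X$ is

- a *local minimal solution* if $F(y)\le^l_K F(x)$ implies $F(x)\le^l_K F(y)$ for all $y\in X$ near $x$;
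- a *local weak minimal solution* if no $y\in X$ near $x$ satisfies $F(y)<^l_K F(x)$;
- a *sharp local minimal solution* if there is $c>0$ such that $\Delta(x,y)\ge c\|y-x\|$ for all $y\in X$ near $x$.

We omit the word "local" when $y$ ranges over all of $X$.

Kuroiwa [14] embeds $K$-convex values in an ordered normed space $\mathcal V$ and differentiates there. His necessary condition [14, Theorem 4.4] concerns the set $CF(x,d)$ of cluster points of difference quotients. His sufficient condition [14, Theorem 4.5] requires $\dim Z<\infty$ and uniform convergence of the quotients to a derivative $DF(x,d)$ that is continuous in $d$. The necessary condition becomes sufficient under pseudoconvexity [14, Theorem 5.6]. However, $CF(x,d)$ can be empty for all $x$ and all $d\ne0$, even for a rotating segment (Example 3.5). These theorems then give no information.

Later derivatives were built from set differences [12] or from a Hausdorff-type distance [8], and Ha [9] treats strict efficiency by scalarization and higher order derivatives. Dini-type derivatives give conditions under convexity or generalized convexity [3, 10]. For Lipschitz maps with general values, Bouza, Quintana, Tammer and Tuan [2] prove a necessary condition through upper estimates of a limiting subdifferential. Daniilidis and Quincampoix [5] prove Rademacher theorems for graphical derivatives of special classes of convex-valued maps. To our knowledge, this work provides neither an exact first order formula for general Lipschitz maps nor sufficiency of the necessary condition without some convexity.

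We obtain both at almost every point. Let $Z=\mathbb R^n$. Our only regularity assumption is calmness, a Lipschitz estimate at the point in question. At an interior point, it follows from the hypotheses of [14, Theorem 4.5].

1. At almost every point of calmness, $\Delta(x,x+d)$ equals the support function of a set $\partial F(x)$ of gradients, up to $o(|d|)$. This gives a necessary condition and a characterization of sharp solutions (Theorems 3.3 and 4.2). For locally Lipschitz maps, the necessary condition extends to separable Banach spaces, almost everywhere for Gaussian measures.
2. For every linear perturbation outside countably many Lipschitz hypersurfaces, the necessary condition and all three notions of Definition 1.1 are equivalent at almost every point of calmness (Theorem 4.3). No pseudoconvexity is assumed.
3. For semialgebraic data and no perturbation, local minimality is equivalent to $0\in\operatorname{ri}\partial F(x)$ at all points of calmness outside a set of dimension less than $n$ (Theorem 5.2).

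These results are informative when the solution set has positive measure. This can happen for every $n$ already with $E=\mathbb R^2$ (Example 4.6), and Corollary 4.4 gives an exact criterion. For a prescribed point we have the elementary Theorem 4.1, which contains Kuroiwa's two conditions.

The differentiation argument is a one-sided version of the metric differentiation theorem of Kirchheim [13] and Ambrosio–Kirchheim [1], combined with Stepanov's classical reduction. The use of linear perturbations follows [7, 16].

Section 2 expresses the set relation by scalar functions, and Section 3 constructs the derivatives. Section 4 contains the optimality conditions. Convex and semialgebraic problems are treated in Section 5.

## 2. Preliminaries: scalarization and embedding

We use scalarizations of Gerstewitz type; compare [2, 11]. For a proper set $A$ let

$$\varphi_A(z)=\inf\{t\in\mathbb R\mid z+te\in\operatorname{cl}(A+K)\},\qquad z\in E.$$

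Since $\mathbb Re+K=E$ and $A$ is proper, the admissible $t$ form a closed half-line. Thus $\varphi_A$ is real-valued.

Let $K^+$ be the positive polar cone and $W=\{w\in K^+\mid\langle w,e\rangle=1\}$. As in [14], $\mathcal G$ denotes the nonempty sets $A$ such that $A+K$ is convex and $\inf\langle w,A\rangle>-\infty$ for all $w\in K^+$.

**Lemma 2.1.** *Let $A$ and $B$ be proper.*

(i) $\rho(A,B)=\sup_{z\in E}(\varphi_A(z)-\varphi_B(z))$.

(ii) *$A\le^l_K B$ if and only if $\rho(A,B)\le0$, and $A<^l_K B$ if and only if $\rho(A,B)<0$.*

(iii) *If $A,B\in\mathcal G$, then $\rho(A,B)=\sup_{w\in W}(\inf\langle w,A\rangle-\inf\langle w,B\rangle)$.*

*Proof.* The relation $A\le^l_K B+te$ is equivalent to $\operatorname{cl}(B+K)+te\subset\operatorname{cl}(A+K)$, and hence to $\varphi_A\le\varphi_B+t$. This proves (i) and the first part of (ii).

If $B+V\subset A+K$, then $-\varepsilon e\in V$ for some $\varepsilon>0$, so $\rho(A,B)<0$. Conversely, if $\rho(A,B)\le-2\varepsilon<0$, then

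$$B-\varepsilon e\subset\operatorname{cl}(A+K)+\operatorname{int}K\subset A+K,$$

and we may take $V=K-\varepsilon e$.

For (iii), separation shows that $B+te\subset\operatorname{cl}(A+K)$ holds exactly when $\inf\langle w,A\rangle\le\inf\langle w,B\rangle+t$ for all $w\in W$. $\square$

**Definition 2.2.** A *scalarization* of $F$ is a family $(f_i)_{i\in I}$ of real functions on $X$ such that

$$\Delta(x,y)=\sup_{i\in I}\,(f_i(y)-f_i(x)),\qquad x,y\in X.$$

The functions $f_z(x)=\varphi_{F(x)}(z)$, $z\in E$, always form a scalarization. If the values lie in $\mathcal G$, so do the functions $f_w(x)=\inf\langle w,F(x)\rangle$, $w\in W$. We call these the *Gerstewitz* and the *linear* scalarization. From now on, an arbitrary scalarization is fixed.

Since $\Delta(x,y)+\Delta(y,x)\ge0$, Lemma 2.1 shows that sharp local minimality implies local minimality, which implies local weak minimality.

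We say that $F$ is *calm* at $x\in\operatorname{int}X$ if, for some $L$ and all $y$ near $x$,

$$\max\{\Delta(x,y),\Delta(y,x)\}=\sup_{i\in I}|f_i(y)-f_i(x)|\le L\|y-x\|.$$

It is *locally Lipschitz* if every point has a neighborhood on which this holds for all pairs, with one constant. When $E$ is normed, the corresponding estimates in the Hausdorff distance imply these properties.

We next relate $\rho$ to the embedding of [14]. The space $\mathcal V$ consists of formal differences $[A,B]$ of members of $\mathcal G$. It is ordered by $\mu(K)=\{[A,B]\mid B\le^l_K A\}$ and normed by

$$\sup_{w\in W_0}|\inf\langle w,A\rangle-\inf\langle w,B\rangle|,$$

where $W_0$ is a weak\* closed convex base of $K^+$ for which these suprema are finite. The quotients used in [14] are $t^{-1}[F(x+td),F(x)]$.

Separation gives $z\in E$ with $\langle w,z\rangle\ge1$ on $W_0$, and $ce-z\in K$ for some $c>0$. Hence $\langle w,e\rangle\ge1/c$ on $W_0$, so convergence in $\mathcal V$ implies uniform convergence on $W$. By Lemma 2.1, $\rho([A,B])=\rho(A,B)$ therefore defines a continuous sublinear function on $\mathcal V$, and

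$$-\mu(K)=\{\rho\le0\},\qquad -\operatorname{Int}\mu(K)\subset\{\rho<0\}.\tag{2.1}$$

The last inclusion holds because adding $\varepsilon[\{e\},\{\theta\}]$ increases $\rho$ by $\varepsilon$.

## 3. Derivatives of calm set-valued maps

Write $\sigma_C(d)=\sup_{\eta\in C}\langle\eta,d\rangle$. In $\mathbb R^n$ we use the Euclidean norm $|\cdot|$, and "almost every" refers to Lebesgue measure unless another measure is named.

**Definition 3.1.** For $x\in X$ and $d\in Z$ let

$$\underline DF(x,d)=\liminf_{\substack{t\downarrow0,\ d'\to d\\ x+td'\in X}}\frac{\Delta(x,x+td')}{t},$$

with value $+\infty$ if there are no such sequences. For $x\in\operatorname{int}X$ let

$$\partial F(x)=\overline{\operatorname{co}}^{\,*}\{\nabla f_i(x)\mid i\in I,\ f_i\text{ is Hadamard differentiable at }x\}.$$

When $Z=\mathbb R^n$, a point of calmness $x$ is *regular* if $\partial F(x)\neq\emptyset$ and

$$\Delta(x,x+d)=\sigma_{\partial F(x)}(d)+o(|d|)\qquad(d\to0).\tag{3.1}$$

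Hadamard differentiability coincides with Fréchet differentiability in $\mathbb R^n$, and with Gâteaux differentiability for Lipschitz functions. Definition 2.2 gives, at every interior point,

$$\sigma_{\partial F(x)}(d)\le\underline DF(x,d).\tag{3.2}$$

At a regular point $\partial F(x)$ is compact, and (3.1) determines it from $F$ alone.

The difficulty in proving (3.1) is that the functions $f_i$ need not be differentiable uniformly in $i$. The following lemma shows that the supremum of their increments behaves well nevertheless. It is the one-sided form of [1, Theorem 3.5].

**Lemma 3.2.** *Let $(g_j)$ be a countable family of $L$-Lipschitz functions on an open set $U\subset\mathbb R^n$. For almost every $x\in U$, all $g_j$ are differentiable at $x$ and*

$$\sup_j\,(g_j(x+d)-g_j(x))=p(x,d)+o(|d|),\qquad\text{where }p(x,d)=\sup_j\langle\nabla g_j(x),d\rangle.$$

*Proof.* By Rademacher's theorem, $p(\cdot,d)$ is defined almost everywhere. It is bounded and measurable. Let $x$ be a point of differentiability of all $g_j$ which is a Lebesgue point of $p(\cdot,d)$ for every $d\in\mathbb Q^n$. Put

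$$q_t(d)=t^{-1}\sup_j\,(g_j(x+td)-g_j(x)).$$

Clearly $\liminf_{t\downarrow0}q_t(d)\ge p(x,d)$.

Fix $d\in\mathbb Q^n$ and $\varepsilon>0$. Let $B$ be the ball of radius $\varepsilon t$ about $0$, with volume $|B|$. For small $t$ and every $j$, the Lipschitz estimate and Fubini's theorem give

$$\begin{aligned}
g_j(x+td)-g_j(x)&\le2L\varepsilon t+\frac1{|B|}\int_B\big(g_j(x+z+td)-g_j(x+z)\big)\,dz\\
&\le2L\varepsilon t+\frac1{|B|}\int_0^t\!\int_B p(x+z+sd,d)\,dz\,ds\\
&\le2L\varepsilon t+tp(x,d)+\frac t{|B|}\int_{|y-x|\le(|d|+\varepsilon)t}|p(y,d)-p(x,d)|\,dy.
\end{aligned}$$

The last term is $o(t)$ and does not depend on $j$. As $\varepsilon$ is arbitrary, $q_t(d)\to p(x,d)$ for all rational $d$. The functions $q_t$ and $p(x,\cdot)$ are $L$-Lipschitz, so the convergence is uniform on the unit sphere. $\square$

**Theorem 3.3.** *Let $Z=\mathbb R^n$, and let $F$ be any map with proper values. The set $X_c$ of its points of calmness is Borel, and almost every point of $X_c$ is regular. For each $d$, the function $x\mapsto\sigma_{\partial F(x)}(d)$ is Lebesgue measurable on $X_c$.*

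*Proof.* For $L\in\mathbb N$ and an open ball $U\subset X$ with rational center and radius, set

$$A=\{x\in U\mid |f_i(y)-f_i(x)|\le L|y-x|\ \text{ for all }y\in U,\ i\in I\}.$$

If $a_k\in A$ and $a_k\to x\in U$, then $f_i(a_k)\to f_i(x)$, and it follows that $x\in A$. Thus $A$ is relatively closed in $U$. The set $X_c$ is the union of these countably many sets, so it suffices to treat one nonempty $A$.

Define $g_i(y)=\inf_{a\in A}(f_i(a)+L|y-a|)$ on $\mathbb R^n$. Each $g_i$ is $L$-Lipschitz and agrees with $f_i$ on $A$. Hence

$$|f_i(y)-g_i(y)|\le2L\operatorname{dist}(y,A),\qquad y\in U,\ i\in I.\tag{3.3}$$

The space $C(\mathbb R^n)$ is separable and metrizable under locally uniform convergence. Choose a countable $J\subset I$ such that $\{g_j\}_{j\in J}$ is dense in $\{g_i\}_{i\in I}$. The suprema of $g_i(y)-g_i(x)$ over $I$ and over $J$ then coincide.

Almost every $x\in A$ is a density point of $A$ at which Lemma 3.2 holds for $(g_j)_{j\in J}$. At such a point $\operatorname{dist}(y,A)=o(|y-x|)$. By (3.3), each $f_j$ with $j\in J$ is differentiable at $x$, with $\nabla f_j(x)=\nabla g_j(x)$, and

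$$\Delta(x,x+d)=p(x,d)+o(|d|).$$

Together with (3.2), this gives $p(x,d)\le\sigma_{\partial F(x)}(d)\le\underline DF(x,d)=p(x,d)$. Both regularity and measurability follow. $\square$

A directional version holds in infinite dimensions.

**Theorem 3.4.** *Let $X$ be open in a separable Banach space $Z$, let $F$ be locally Lipschitz, and let $\gamma$ be a nondegenerate Gaussian measure on $Z$. For $\gamma$-almost every $x\in X$,*

$$\lim_{t\downarrow0,\ d'\to d}\frac{\Delta(x,x+td')}t=\sigma_{\partial F(x)}(d)\qquad\text{for all }d\in Z.$$

*Proof.* By separability we may work in a ball $U$ on which all $f_i$ are $L$-Lipschitz. Choose a countable subfamily $(f_j)$ that is dense for pointwise convergence on a countable dense subset of $U$. By the Lipschitz bound, it is still a scalarization on $U$.

A real Lipschitz function on $U$ is Gâteaux differentiable $\gamma$-almost everywhere [15]. Hence $p(x,d)=\sup_j\langle\nabla f_j(x),d\rangle$ is defined on a Borel set $U'$ of full measure in $U$.

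Let $D$ be a countable subset of the Cameron–Martin space that is dense in $Z$. For $d\in D\setminus\{0\}$, let $N_d$ be the Borel set of $x\in U'$ at which $\Delta(x,x+td)/t$ does not tend to $p(x,d)$ as $t\downarrow0$. By Lemma 3.2 with $n=1$, the set $N_d$ is null on every line parallel to $d$. Fubini's theorem gives $\gamma(N_d+td)=0$ for almost every $t$, and the Cameron–Martin theorem then gives $\gamma(N_d)=0$.

Outside $\bigcup_dN_d$, the Lipschitz bound extends the convergence to all $d$ and allows $d'\to d$. Finally, (3.2) identifies $p(x,\cdot)$ with $\sigma_{\partial F(x)}$. $\square$

**Example 3.5.** Let $X=(-1,1)$, $K=\mathbb R^2_+$, $e=(1,1)$, and

$$F(x)=\operatorname{co}\{(x-1,x+1),(1-x,-1-x)\}-x^2e.$$

This map is Lipschitz and semialgebraic. For $w=(s,1-s)$, $0\le s\le1$, its linear scalarization is

$$f_s(x)=-|x+1-2s|-x^2.$$

For $d\ne0$, the difference quotients of $f_s$ are continuous in $s$, while their pointwise limit jumps at $s=(1+x)/2$. No sequence of them converges uniformly as $t\downarrow0$. Hence $CF(x,d)=\emptyset$ for every $x$ and every $d\ne0$. On the other hand,

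$$\Delta(x,x+d)=|d|-2xd-d^2,\qquad\partial F(x)=[-2x-1,-2x+1],$$

so every point is regular.

## 4. Optimality conditions

We begin with conditions valid at every point. They are the scalar conditions of Studniarski [17] applied to $\Delta(x,\cdot)$; see also [9].

**Theorem 4.1.** *Let $x\in X$.*

(i) *If $x$ is a local weak minimal solution, then $\underline DF(x,d)\ge0$ for all $d\in Z$.*

(ii) *If $Z=\mathbb R^n$, then $x$ is a sharp local minimal solution if and only if $\underline DF(x,d)>0$ for all $d\ne0$.*

*Proof.* Part (i) follows from Lemma 2.1(ii). For (ii), and for later use, define

$$\kappa(x,\xi)=\liminf_{X\ni y\to x,\ y\ne x}\frac{\Delta(x,y)-\langle\xi,y-x\rangle}{|y-x|},\qquad\xi\in\mathbb R^n.$$

We claim that

$$\kappa(x,\xi)=\min_{|d|=1}\big(\underline DF(x,d)-\langle\xi,d\rangle\big).\tag{4.1}$$

If $x$ is isolated, both sides are $+\infty$. Otherwise, the definition of $\underline DF$ shows that $\kappa(x,\xi)$ is at most each term on the right. Take a sequence $y_k$ realizing the lower limit, with $(y_k-x)/|y_k-x|\to d$. Equality holds for this $d$. Since sharpness means $\kappa(x,0)>0$, part (ii) follows. $\square$

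This contains the two conditions of [14]. Every $v\in CF(x,d)$ formed along feasible points satisfies $\rho(v)\ge\underline DF(x,d)$. By (i) and (2.1), such a $v$ cannot lie in $-\operatorname{Int}\mu(K)$ at a local weak minimal solution. Under the differentiability hypotheses of [14, Theorem 4.5], we have $\underline DF(x,d)=\rho(DF(x,d))$ on the tangent cone $T_X(x)$, and $\underline DF(x,d)=+\infty$ elsewhere. The condition of that theorem, $DF(x,d)\notin-\mu(K)$ for all nonzero $d\in T_X(x)$, is therefore equivalent to sharp local minimality.

The results of Section 3 turn these conditions into conditions on gradients.

**Theorem 4.2.** *Let $Z=\mathbb R^n$. At every regular point $x$, and hence at almost every point of calmness,*

$$\kappa(x,\xi)=\operatorname{dist}(\xi,\mathbb R^n\setminus\partial F(x))-\operatorname{dist}(\xi,\partial F(x)),\qquad\xi\in\mathbb R^n.\tag{4.2}$$

*At such a point the following statements hold.*

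(i) *If $x$ is a local weak minimal solution, then $0\in\partial F(x)$.*

(ii) *$x$ is a sharp local minimal solution if and only if $0\in\operatorname{int}\partial F(x)$.*

*The "if" part of (ii) holds at every interior point of $X$, for arbitrary $F$. In the setting of Theorem 3.4, statement (i) holds $\gamma$-almost everywhere.*

*Proof.* Put $C=\partial F(x)-\xi$. By (3.1) and (4.1), $\kappa(x,\xi)=\min_{|d|=1}\sigma_C(d)$. If $0\in C$, this minimum is the radius of the largest ball about $0$ contained in $C$. If $0\notin C$, let $\eta$ be the point of $C$ nearest to $0$. Then the minimum is $-|\eta|$, attained at $d=-\eta/|\eta|$. This proves (4.2), and (i) and (ii) follow.

The assertion about arbitrary $F$ follows from (3.2) and Theorem 4.1(ii). In the setting of Theorem 3.4, local weak minimality gives $\sigma_{\partial F(x)}\ge0$, so $0\in\partial F(x)$ by weak\* separation. $\square$

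The conditions leave open only the case in which $0$ lies on the boundary of $\partial F(x)$. We now show that this case is exceptional. For $\xi\in\mathbb R^n$, let $(\mathrm{SP}_\xi)$ be the problem with objective

$$F_\xi(x)=F(x)-\langle\xi,x\rangle e.$$

Passing to $F_\xi$ subtracts $\langle\xi,y-x\rangle$ from $\Delta(x,y)$. Thus $\underline DF_\xi(x,d)=\underline DF(x,d)-\langle\xi,d\rangle$.

A *Lipschitz hypersurface* is the graph of a Lipschitz function over a hyperplane. A countable union of such sets has Hausdorff dimension at most $n-1$.

**Theorem 4.3.** *Let $Z=\mathbb R^n$, and assume one of the following.*

(a) *$F$ is any map with proper values, and $\nu$ is Lebesgue measure on $X_c$.*

(b) *$X$ is a Borel set, $\Delta$ is a Borel function, and $\nu$ is any $\sigma$-finite Borel measure on $X$.*

*There is a set $T\subset\mathbb R^n$, covered by countably many Lipschitz hypersurfaces, such that for every $\xi\notin T$ the following are equivalent for $\nu$-almost every $x$:*

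1. *$\underline DF(x,d)\ge\langle\xi,d\rangle$ for all $d\ne0$;*
2. *$x$ is a local weak minimal solution of $(\mathrm{SP}_\xi)$;*
3. *$x$ is a local minimal solution of $(\mathrm{SP}_\xi)$;*
4. *$x$ is a sharp local minimal solution of $(\mathrm{SP}_\xi)$.*

*In case (a), they are also equivalent to $\xi\in\partial F(x)$, and to $\xi\in\operatorname{int}\partial F(x)$.*

*Proof.* We always have $4\Rightarrow3\Rightarrow2\Rightarrow1$. By (4.1), statement 1 means $\kappa(x,\xi)\ge0$, while statement 4 means $\kappa(x,\xi)>0$. In view of (4.2), it suffices to cover the set

$$T=\{\xi\mid\nu\{x\mid\kappa(x,\xi)=0\}>0\}.$$

Each function $\kappa(\cdot,\xi)$ is measurable for the completion of $\nu$. In case (a), this follows from Theorem 3.3 and (4.1), where a countable dense set of directions suffices at regular points. In case (b), $\kappa(\cdot,\xi)$ is the increasing limit of the infima over $0<|y-x|<1/k$. The strict sublevel sets of these infima are projections of Borel sets, and hence are universally measurable.

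Replace $\nu$ by a finite measure with the same null sets. For fixed $x$, the function $\kappa(x,\cdot)$ is either identically $+\infty$, identically $-\infty$, or finite, concave and $1$-Lipschitz. Let $X_0$ be the set where it is finite. For $x\in X_0$ put $\psi_x=\max\{-\kappa(x,\cdot),0\}$, and define

$$u(\xi)=\int_{X_0}\big(\psi_x(\xi)-\psi_x(0)\big)\,d\nu(x).$$

This is a finite convex function on $\mathbb R^n$.

Let $b_1,\dots,b_n$ be the standard basis. For a finite convex function $g$, set

$$J_\xi(g)=\sum_{l=1}^n\big(g'(\xi;b_l)+g'(\xi;-b_l)\big)\ge0.$$

Dominated convergence gives $J_\xi(u)=\int_{X_0}J_\xi(\psi_x)\,d\nu(x)$.

Suppose that $\kappa(x,\xi)=0$, and let $d$ attain the minimum in (4.1). Then $\psi_x(\xi)=0$ and

$$\psi_x(\xi+\eta)\ge\max\{\langle\eta,d\rangle,0\}\qquad\text{for all }\eta.$$

Consequently $J_\xi(\psi_x)\ge\sum_l|\langle b_l,d\rangle|\ge1$. It follows that $J_\xi(u)>0$ for every $\xi\in T$, so $u$ is not differentiable at any point of $T$.

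The nondifferentiability points of a finite convex function on $\mathbb R^n$ are covered by countably many Lipschitz hypersurfaces [18]. This completes the proof. $\square$

Case (b) needs no calmness, and it allows measures carried by the boundary of the feasible set. Case (a) also determines the size of the solution sets.

**Corollary 4.4.** *Let $X\subset\mathbb R^n$ be open and let $F$ be calm almost everywhere. If $S(\xi)$ is the set of local weak minimal solutions of $(\mathrm{SP}_\xi)$, then*

$$\int_{\mathbb R^n}\operatorname{vol}S(\xi)\,d\xi=\int_X\operatorname{vol}\partial F(x)\,dx.$$

*Proof.* For $\xi\notin T$, the set $S(\xi)$ differs from $\{x\mid\kappa(x,\xi)\ge0\}$ by a null set. On the regular points, $\kappa$ is measurable in $x$ and continuous in $\xi$, hence jointly measurable. Apply Tonelli's theorem and (4.2). $\square$

Neither exceptional set in Theorem 4.3 can be omitted.

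**Example 4.5.** For the map of Example 3.5, the formula for $\Delta$ shows that the local weak minimal solutions of $(\mathrm{SP}_\xi)$ are exactly the points with $|2x+\xi|<1$. All of them are sharp. The necessary condition reads $|2x+\xi|\le1$, so for every $|\xi|<1$ it admits exactly two further points. The theorems of [14] neither certify nor exclude any point of this problem.

**Example 4.6.** Let $K=\mathbb R^2_+$, $e=(1,1)$, $X=(0,\infty)^n$ and $0<s_1<\dots<s_n<1$. Define

$$F(x)=\sum_{j=1}^nx_j\operatorname{co}\{(1-s_j,-s_j),(s_j-1,s_j)\}.$$

The linear scalarization is $f_s(x)=-\sum_jx_j|s-s_j|$. Hence $\Delta(x,y)=\sigma_C(y-x)$, where

$$C=\operatorname{co}\{-(|s-s_1|,\dots,|s-s_n|)\mid0\le s\le1\}.$$

The functions $1,|s-s_1|,\dots,|s-s_n|$ are linearly independent, so $C$ has interior points. For $\xi\in\operatorname{int}C$, every point is a sharp solution. For $\xi$ on the boundary of $C$, every point is a weak minimal solution and none is sharp. Thus the bound $n-1$ for the dimension of $T$ is attained.

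## 5. Convex and semialgebraic problems

A map with values in $\mathcal G$ on a convex set is $\mathcal V$-convex in the sense of [14] exactly when all functions $f_w$ of its linear scalarization are convex. In this case calmness is automatic, and the differentiability assumption of [14, Theorem 5.4] can be dropped at almost every point. Below, $\operatorname{ri}$ denotes relative interior.

**Proposition 5.1.** *Let $X\subset\mathbb R^n$ be convex, let $F:X\to\mathcal G$ be $\mathcal V$-convex with $\Delta$ finite, and use the linear scalarization. Then almost every $x\in X$ is regular. A regular point $x$ is a weak minimal solution if and only if $0\in\partial F(x)$. It is a minimal solution if $0\in\operatorname{ri}\partial F(x)$.*

*Proof.* Let $x\in\operatorname{int}X$. The function $\Delta(x,\cdot)$ is finite and convex and vanishes at $x$, so $\Delta(x,y)\le L|y-x|$ near $x$. Convexity also gives

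$$f_w(x)-f_w(y)\le f_w(2x-y)-f_w(x)\le L|y-x|.$$

Thus $F$ is calm at $x$. Since the boundary of $X$ is null, Theorem 3.3 proves the first assertion.

At a regular point, convexity gives $\Delta(x,y)\ge\sigma_{\partial F(x)}(y-x)$. Together with Theorem 4.2, this proves the second assertion.

Finally, suppose that $0\in\operatorname{ri}\partial F(x)$ and $\Delta(x,y)\le0$. Then $y-x$ is orthogonal to $\partial F(x)$. By (3.1), every subgradient of every $f_w$ at $x$ belongs to $\partial F(x)$. Hence $f_w(y)\ge f_w(x)$ for all $w$, that is, $F(x)\le^l_K F(y)$. $\square$

The condition $0\in\operatorname{ri}\partial F(x)$ is the analogue of Kuhn–Tucker proper efficiency. For semialgebraic data, it characterizes local minimality off a set of lower dimension, with neither convexity nor perturbation.

We use the following standard facts [6]. Sets defined from semialgebraic data by first order formulas are semialgebraic. Semialgebraic maps with nonempty values have semialgebraic selections. Null semialgebraic sets and boundaries of semialgebraic sets in $\mathbb R^n$ have dimension less than $n$. A semialgebraic function is $C^1$ off a set of dimension less than $n$.

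**Theorem 5.2.** *Let $Z=\mathbb R^n$ and $E=\mathbb R^m$, and suppose that $K$ and the graph of $F$ are semialgebraic. Use the Gerstewitz scalarization, or the linear one if the values lie in $\mathcal G$. There is a semialgebraic set $N$ of dimension less than $n$ such that, at every point of calmness $x\notin N$,*

$$x\text{ is a local minimal solution}\iff0\in\operatorname{ri}\partial F(x).$$

*If these conditions hold, there are $c>0$ and a $C^1$ manifold $M$ through $x$, of dimension $n-\dim\partial F(x)$, such that $\Delta(x,y)=\Delta(y,x)=0$ on $M$ and*

$$\Delta(x,y)\ge c\operatorname{dist}(y,M)\qquad\text{for all }y\text{ near }x.$$

*Proof.* The set $X_c$, the set $\Omega$ of regular points, and the graph of $\partial F$ over $\Omega$ are semialgebraic. Here Carathéodory's theorem gives a first order description of the convex hull. By Theorem 3.3, $X_c\setminus\Omega$ is null, so it has dimension less than $n$.

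Partition $\Omega$ into the semialgebraic sets

$$\Omega_*=\{x\in\Omega\mid0\notin\operatorname{ri}\partial F(x)\},\qquad
\Omega_k=\{x\in\Omega\mid0\in\operatorname{ri}\partial F(x),\ \dim\partial F(x)=k\},$$

where $0\le k\le n$. On $\Omega_*$, proper separation and semialgebraic selection give a vector field $v$ with

$$\sigma_{\partial F(x)}(v(x))\le0<\sigma_{\partial F(x)}(-v(x)).$$

On $\Omega_k$, select a semialgebraic basis $v_1(x),\dots,v_{n-k}(x)$ of $\partial F(x)^\perp$. Choose a semialgebraic set $N\supset X_c\setminus\Omega$ of dimension less than $n$ such that every point of $\Omega\setminus N$ is interior to its class, and the selected fields are $C^1$ near it.

We first record a monotonicity property. Let $\alpha$ be a $C^1$ curve in $\Omega$ with $\sigma_{\partial F(\alpha(t))}(\alpha'(t))\le0$ for all $t$. By calmness, each $f_i\circ\alpha$ is continuous. By (3.1),

$$f_i(\alpha(t+s))-f_i(\alpha(t))\le\Delta(\alpha(t),\alpha(t+s))\le o(s)\qquad(s\downarrow0).$$

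Thus its upper right Dini derivative is nonpositive everywhere, and $f_i\circ\alpha$ is nonincreasing.

Let $x\in\Omega_*\setminus N$, and let $\alpha$ be the integral curve of $v$ starting at $x$. Monotonicity gives $F(\alpha(t))\le^l_K F(x)$ for small $t>0$. Since $\sigma_{\partial F(x)}(-v(x))>0$, some $f_i$ is differentiable at $x$ with $\langle\nabla f_i(x),v(x)\rangle<0$. Hence $f_i(\alpha(t))<f_i(x)$ for small $t>0$, and $F(x)\not\le^l_K F(\alpha(t))$. Therefore $x$ is not a local minimal solution.

Now let $x\in\Omega_k\setminus N$. Put $Y=\operatorname{span}\partial F(x)$, and let $\Phi^l$ be the local flow of $v_l$. Monotonicity, applied to $v_l$ and $-v_l$, shows that every $f_i$ is constant along these flows. The map

$$\Psi(z,t)=\Phi^1_{t_1}\circ\dots\circ\Phi^{n-k}_{t_{n-k}}(x+z),\qquad(z,t)\in Y\times\mathbb R^{n-k},$$

is $C^1$ near $(0,0)$ and has an invertible derivative there. It is thus a local diffeomorphism onto a neighborhood of $x$. Since $0$ is interior to $\partial F(x)$ relative to $Y$, there is $c'>0$ such that, for small $(z,t)$,

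$$\Delta(x,\Psi(z,t))=\Delta(x,x+z)=\sigma_{\partial F(x)}(z)+o(|z|)\ge c'|z|.$$

Let $M=\{\Psi(0,t)\mid t\text{ small}\}$. Every $f_i$ is constant on $M$, and $\operatorname{dist}(\Psi(z,t),M)=O(|z|)$. This proves the assertions about $M$. A point $y$ near $x$ with $F(y)\le^l_K F(x)$ must have $z=0$, and then $F(x)\le^l_K F(y)$. Hence $x$ is a local minimal solution. $\square$

If the values are compact, calmness need not be assumed in Theorem 5.2. Indeed, a closed-valued semialgebraic map is strictly continuous off a set of dimension less than $n$ [4]. The semialgebraic function $x\mapsto\max_{z\in F(x)}|z|$ is also continuous off such a set. A locally bounded, strictly continuous map is locally Lipschitz in the Hausdorff distance, so it suffices to enlarge $N$.

Smoothness cannot replace the semialgebraic assumption in either implication.

**Example 5.3.** Let $S\subset\mathbb R$ be a compact nowhere dense set of positive measure. Choose $g\in C^\infty(\mathbb R)$ with $g'=0$ on $S$ and $g'<0$ elsewhere. Then $g$ is strictly decreasing. Take $X=\mathbb R$, $K=\mathbb R^2_+$, $e=(1,1)$ and the linear scalarization.

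For $F(x)=\{(g(x),x)\}$, every point is a minimal solution, although $\partial F(x)=[0,1]$ on $S$. For $F(x)=\{(g(x),g(x))\}$, no point is a local minimal solution, although $\partial F(x)=\{0\}$ on $S$. Thus, without a perturbation, each implication can fail on a set of positive measure, even for smooth single-valued maps.
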